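# A Short Proof of the Stability Bound for Head Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Head tuning trains a linear classifier on a frozen pre-trained encoder. Fu, So and Collier (2023) bound the change in the direction of this classifier when one training sample is deleted. Their argument needs the rate at which gradient descent approaches the max-margin direction, followed by a perturbation analysis of the support vector machine (SVM). We give a self-contained proof, about one page long, that needs neither. Deleting a sample moves the head by roughly that sample's accumulated gradient weight, and the perceptron argument bounds the sum of these weights by a multiple of the norm of the head. The proof improves the dependence on the sample size from $n^{-1/2}$ to $n^{-1}$. It covers every loss to which the original argument applies, convex or not, and also all smooth, strictly decreasing convex losses.

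## 1 Introduction

A common way to adapt a pre-trained model is to freeze its encoder and train a linear head by gradient descent. On separable features the norm of the head diverges, so stability has to be measured through its direction. The main theorem of Fu et al. (2023, Theorem 2) bounds the expected effect of deleting one of $n$ samples, after $t$ iterations, by a term of order $\log\log t/\log t$ plus a margin-dependent term of order $n^{-1/2}$.

Their proof compares each of the two runs with its limit, and then compares the limits. The first comparison quotes Theorem 5 of Soudry et al. (2018), which rests on an asymptotic expansion of the iterates with a separate treatment of degenerate datasets. The second takes five lemmas.

We compare the two runs directly. Suppose that the loss is convex and training starts at zero. The head is then a positive combination of the signed feature vectors. Gradient steps do not expand distances, so the total displacement over all $n$ deletions is at most a constant times the sum of the coefficients. By separability, the norm of the head is at least a constant times the same sum. The sum cancels on normalizing, and the average change in direction is $O(1/n)$. A nonzero starting point, or a loss that is only asymptotically convex, adds a vanishing error. We never need to know whether the direction converges.

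| | Fu et al. (2023) | This paper |
|---|---|---|
| Convergence to the max-margin direction | Quoted, with its rate | Not used |
| Perturbation analysis of the SVM | Required | Not used |
| Losses covered by the argument | Tight exponential tail | Includes those and convex losses |
| Constants $\lambda,\nu$ | Unspecified | Explicit, given the feature bound |
| Sample-size term | $O(n^{-1/2})$ | $O(n^{-1})$ |

*Table 1: The two proofs of the head tuning bound.*

This paper makes three contributions. (1) We prove an $O(1/n)$ bound from first principles (Theorem 1). (2) We deduce the bound of Fu et al., with explicit $\lambda$ and $\nu$ (Theorem 2). (3) We show that a tail condition, which the original statement leaves implicit but its proof requires, cannot simply be dropped (Proposition 1).

## 2 Theoretical Analysis

### 2.1 Notation

Let $S=((x_j,y_j))_{j=1}^n$ be a training set with $n\ge2$ and $y_j\in\{-1,1\}$, and let $S^i$ be $S$ without its $i$th sample. The frozen encoder $E$ satisfies $\|E(x_j)\|\le B$, where $B>0$. Put
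$$\tilde x_j=[E(x_j)^\top,-1]^\top,\qquad z_j=y_j\tilde x_j,\qquad R=\sqrt{1+B^2},$$
so that $\|z_j\|\le R$. The matrix $\tilde X$ has rows $\tilde x_j^\top$ and largest singular value $\sigma_{\max}(\tilde X)$.

For linearly separable $S$, let $(\hat v,\hat b)$ minimize $\|v\|$ subject to $y_j(v^\top E(x_j)-b)\ge1$ for all $j$. The maximal margin is $\gamma_S=1/\|\hat v\|$, which is infinite if only one label occurs. We abbreviate $K_S=1+B/\gamma_S$.

The loss $\ell$ is non-negative and decreases to zero, and $h=-\ell'$ is $\beta$-Lipschitz. Gradient descent on the mean losses over $S$ and $S^i$, from a common point $w_0=w_0^i$, gives
$$w_{t+1}=w_t+\frac{\eta}{n}\sum_{j}h(w_t^\top z_j)z_j,\qquad w^i_{t+1}=w^i_t+\frac{\eta}{n-1}\sum_{j\ne i}h\big((w^i_t)^\top z_j\big)z_j .$$
With the convention $0/\|0\|=0$, define
$$\Delta_t^i=\left\|\frac{w_t^i}{\|w_t^i\|}-\frac{w_t}{\|w_t\|}\right\|\le 2,\qquad \bar\Delta_t=\frac1n\sum_{i=1}^n\Delta_t^i .$$

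### 2.2 Stability Analysis for Head Tuning

We use the stability notion of Fu et al. (2023).

**Definition 1 (Normalized Leave-one-out Model Stability).** Training for $t$ steps has stability $\epsilon$ if $\mathbb E_S[\Delta_t^i]\le\epsilon$ for every $i$.

The law of $S$ is not specified there. We allow any exchangeable law, meaning one that is invariant under reordering the samples. This includes an i.i.d. sample and a fixed dataset listed in uniformly random order. Hypotheses on $S$ are understood to hold almost surely.

The original proof works under Assumptions 2 and 3 of Soudry et al. (2018), since it invokes their Theorem 5. Beyond the properties in Section 2.1, these require part (i) below and a *tight exponential tail*: for some $a,c,\mu>0$,
$$h(r)=ce^{-ar}\big(1+O(e^{-\mu r})\big)\quad\text{as }r\to\infty. \tag{1}$$
We need less.

**Assumption 1.** (i) $h>0$ everywhere, and $\liminf_{r\to-\infty}h(r)>0$. (ii) Some non-increasing $\beta$-Lipschitz function $g:\mathbb R\to\mathbb R$ satisfies $g(r)/h(r)\to1$ as $r\to\infty$.

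Under (1), part (ii) holds with $g(r)=\min\{\beta/a,\,ce^{-ar}\}$. A convex, strictly decreasing loss satisfies both parts with $g=h$, whatever its tail. Our basic estimate is deterministic.

**Theorem 1 (Average Stability of the Direction).** *Let $S$ be linearly separable with $\|E(x_j)\|\le B$, let $0<\eta<2\beta^{-1}\sigma_{\max}^{-1}(\tilde X)$, and let Assumption 1 hold. Set $\lambda=B/R^3$. Then, for every $w_0$,*
$$\limsup_{t\to\infty}\bar\Delta_t\le\frac{8}{\lambda n}\Big(1+\frac{B}{\gamma_S}\Big). \tag{2}$$
*If $\ell$ is convex and $w_0=0$, the right-hand side bounds $\bar\Delta_t$ for every $t$.*

Appendix A.1 proves this. The bound of Fu et al. has essentially the square root of (2) as its second term, and follows in a few lines.

**Theorem 2 (The Head Tuning Bound of Fu, So and Collier).** *Under the hypotheses of Theorem 1, take $\lambda=B(1+B^2)^{-3/2}$ and $\nu=3$. There is a constant $C$ such that, for every $i$ and every $t\ge3$,*
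$$\mathbb E_S[\Delta_t^i]\le\frac{C\log\log t}{\log t}+\nu\,\mathbb E_S\max\left\{\sqrt{\frac{2}{\lambda n}\Big(1+\frac B{\gamma_S}\Big)},\ \frac{B+\sqrt{B^2+8n\lambda(1+B/\gamma_S)}}{2n\lambda}\right\}. \tag{3}$$
*If $\ell$ is convex and $w_0=0$, one can take $C=0$.*

The deduction is in Appendix A.2. The restriction $t\ge3$ makes $\log\log t$ positive. The expectation on the right appears only because $\gamma_S$ may be random. For a fixed dataset in random order it disappears, and (3) is exactly the inequality printed by Fu et al. For a distribution with margin $\gamma$, one may drop it and write $\gamma$ for $\gamma_S$.

As in the original, where it is inherited from Soudry et al., $C$ may depend on the data (here, on $n$ and the law of $S$) and on $\ell$, $\eta$ and $w_0$, but not on $t$. This is why no convergence rate is needed: once the limit superior lies strictly below the second term of (3), the first term has only finitely many iterations to cover. For the original class of losses, our argument nevertheless yields a rate, as Appendix A.3 shows.

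**Corollary 1.** *If (1) holds in addition to the hypotheses of Theorem 1, then for each fixed $S$,*
$$\bar\Delta_t\le \frac{8K_S}{\lambda n}+O\Big(\frac1{\log t}\Big).$$

### 2.3 The Role of the Assumptions

The original statement does not say what $\lambda$ and $\nu$ may depend on. If they may depend on $n$, then (3) holds for every loss, without Assumption 1: the choice $\lambda=1/n$, $\nu=3$ makes its second term exceed $2$. The theorem says something about the sample size only when these constants are independent of $n$, as in Theorem 2. The following examples show that this stronger reading needs both the expectation and a condition on the loss. They are not used in the proofs of the theorems.

**Proposition 1.** *Let $E(x_j)=y_j\in\mathbb R$, so that $B=1$ and $\gamma_S\ge1$. Let $w_0=0$, $\eta>0$ and $\delta=2\sin(\pi/8)$.*

*(a) For the logistic loss, if sample $i$ is the only negative sample, then $\Delta_t^i\to\delta$.*

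*(b) There is a positive $2$-smooth loss, decreasing to zero and satisfying Assumption 1(i), with the following properties for all $n\ge4$. If the two classes have equal size, then $\limsup_t\bar\Delta_t\ge\delta$. If the labels are i.i.d. with $\Pr(y=-1)=1/n$, then $\limsup_t\mathbb E_S[\Delta_t^i]\ge\delta/4$.*

The constructions are in Appendix A.4. These lower bounds do not depend on $n$, whereas the second term of (3) tends to zero as $n$ grows with $\lambda,\nu$ fixed.

## 3 Related Works

Bousquet and Elisseeff (2002) develop the leave-one-out framework, and Hardt et al. (2016) analyze gradient methods through the non-expansiveness of their steps. Lei and Ying (2020) and Schliserman and Koren (2022) bound the on-average distance between unnormalized parameters. The latter work is the closest to ours. Step 2 below is their recursion, which Fu et al. (2023) also use for full fine-tuning, adapted to asymptotically convex losses. Schliserman and Koren go on to bound the accumulated gradients by training losses, while we bound them by the norm of the iterate. For regularized kernel methods, Zhang (2003) similarly controls the effect of a deletion by the deleted sample's dual coefficient.

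Step 1 is the perceptron argument of Novikoff (1962), which has often been applied to gradient descent, for example by Wu et al. (2024). The first half of Step 3 repeats the short proof of Lemma 1 of Soudry et al. (2018). Ji and Telgarsky (2021) obtain directional rates by a primal-dual method, but substituting such a result into the original proof would still leave the limits to be compared. Ji et al. (2020) show that for general convex losses the direction need not converge at all, so no argument through limiting directions covers that class. What we add is the cancellation between Steps 1 and 2, and the observation that it survives when convexity holds only asymptotically. We know of no other proof of the head tuning bound besides the original.

## 4 Conclusion

The head tuning bound follows from one comparison: the accumulated gradient weights bound the total leave-one-out displacement from above and the norm of the head from below. This removes implicit-bias theory and SVM perturbation from the proof, and gives a better rate in $n$ for a larger class of losses.

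# Appendix

## A.1 Proof of Theorem 1

We begin with two standard facts, versions of which also appear in Fu et al. (2023).

**Lemma 1.** *There is a vector $u$ with $u^\top z_j\ge1$ for all $j$ and $\|u\|\le M:=RK_S/B$.*

*Proof.* Since $|\hat v^\top E(x_j)|\le K_S-1$, clipping $\hat b$ to $[-K_S,K_S]$ preserves every constraint. Take $u=[\hat v^\top,b]^\top$ with the clipped value $b$. Then $\|u\|^2\le K_S^2/B^2+K_S^2=M^2$. ∎

**Lemma 2.** *If the vectors $p,q$ are not both zero, then $\big\|p/\|p\|-q/\|q\|\big\|\le2\|p-q\|/\max\{\|p\|,\|q\|\}$.*

*Proof.* Say $\|p\|\ge\|q\|$. Both $p/\|p\|$ and $q/\|q\|$ lie within $\|p-q\|/\|p\|$ of $q/\|p\|$. ∎

*Proof of Theorem 1.* If $n\le4R^2$, the right-hand side of (2) is $8R^3K_S/(Bn)\ge2$, and we are done. Otherwise $\sigma:=\sigma_{\max}(\tilde X)\le R\sqrt n<n/2\le n-1$. Hence $\rho:=\beta\sigma^2/(n-1)$ satisfies $\eta\rho<2$.

**Step 1: the weights bound the norm from below.** Put $\alpha_{s,j}=\frac\eta nh(w_s^\top z_j)>0$, so that $w_t-w_0=\sum_{s<t}\sum_j\alpha_{s,j}z_j$. Taking the inner product with $u$ gives
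$$\sum_{s<t}\sum_j\alpha_{s,j}\le M\|w_t-w_0\|. \tag{4}$$

**Step 2: the same weights bound the displacement from above.** Fix $i$ and define
$$T(w)=w+\frac{\eta}{n-1}\sum_{j\ne i}g(w^\top z_j)z_j,\qquad e(w)=\frac{\eta}{n-1}\sum_{j\ne i}(h-g)(w^\top z_j)\,z_j .$$
The difference quotients of $g$ lie in $[-\beta,0]$. So for any $w,w'$ there are $q_j\in[0,\beta]$ with
$$T(w)-T(w')=(I-Q)(w-w'),\qquad Q=\frac{\eta}{n-1}\sum_{j\ne i}q_jz_jz_j^\top .$$
As $0\preceq Q\preceq\eta\rho I\preceq2I$, the map $T$ does not expand distances. The two runs satisfy
$$w_{s+1}^i=T(w_s^i)+e(w_s^i),\qquad w_{s+1}=T(w_s)+e(w_s)+\alpha_{s,i}z_i-\frac1{n-1}\sum_{j\ne i}\alpha_{s,j}z_j .$$
Subtracting and using induction on $t$, we get
$$\|w_t-w_t^i\|\le \underbrace{R\sum_{s<t}\Big(\alpha_{s,i}+\frac1{n-1}\sum_{j\ne i}\alpha_{s,j}\Big)}_{D_t^i}+\sum_{s<t}\|e(w_s)\|+\sum_{s<t}\|e(w_s^i)\|. \tag{5}$$
Each $\alpha_{s,j}$ has total coefficient $2R$ in $\sum_iD_t^i$. By (4),
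$$\sum_iD_t^i\le2RM\|w_t-w_0\|. \tag{6}$$

If $\ell$ is convex and $w_0=0$, take $g=h$, so that $e=0$. For $t\ge1$ we have $w_t\ne0$ by (4). Lemma 2, (5) and (6) then give $\bar\Delta_t\le4RM/n\le8K_S/(\lambda n)$. Since $\bar\Delta_0=0$, this proves the last assertion of the theorem.

**Step 3: in general, the errors are negligible.** The mean loss $\mathcal L$ over $S$ has a $\rho$-Lipschitz gradient. Integrating the gradient along one step gives
$$\mathcal L(w_{s+1})\le\mathcal L(w_s)-\eta(1-\eta\rho/2)\|\nabla\mathcal L(w_s)\|^2 . \tag{7}$$
Since $\mathcal L\ge0$, the gradients tend to zero. Therefore
$$\frac1n\sum_jh(w_s^\top z_j)\le-u^\top\nabla\mathcal L(w_s)\le M\|\nabla\mathcal L(w_s)\|\to0. \tag{8}$$
By Assumption 1(i) and continuity, $h$ is bounded away from zero on every half-line $(-\infty,r]$. Thus $w_s^\top z_j\to\infty$ for all $j$, and $\|w_s\|\to\infty$.

Let $\varepsilon>0$. Assumption 1(ii) now gives $\|e(w_s)\|\le\varepsilon\sum_j\alpha_{s,j}$ for all large $s$. By (4),
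$$\sum_{s<t}\|e(w_s)\|\le O(1)+\varepsilon M\|w_t-w_0\|.$$
As $\varepsilon$ is arbitrary, this sum is $o(\|w_t\|)$. Inequalities (4), (7) and (8) also hold for the run on $S^i$, with its own weights and mean loss and with the same $u$, $M$ and $\rho$. Hence $\sum_{s<t}\|e(w^i_s)\|=o(\|w_t^i\|)$ as well. Lemma 2, (5) and (6) yield
$$\bar\Delta_t\le\frac{4RM}{n}\cdot\frac{\|w_t-w_0\|}{\|w_t\|}+o(1). \tag{9}$$
The right-hand side tends to $4RM/n\le8K_S/(\lambda n)$. ∎

## A.2 Proof of Theorem 2

Let $Y=K_S/(\lambda n)$ and $G=\mathbb E_S\sqrt Y>0$. The second term of (3) is at least $3\sqrt2\,G$, so we may assume $G<\infty$. Exchangeability gives $\mathbb E_S[\Delta_t^i]=\mathbb E_S[\bar\Delta_t]$. By Fatou's lemma applied to $2-\bar\Delta_t$, and by Theorem 1,
$$\limsup_{t\to\infty}\mathbb E_S[\bar\Delta_t]\le\mathbb E_S\min\{2,8Y\}\le\mathbb E_S\sqrt{16Y}=4G<3\sqrt2\,G .$$
So there is a $t_0\ge3$ such that the second term of (3) alone is an upper bound for all $t>t_0$. The remaining iterations are covered by $C=2\max_{3\le t\le t_0}\log t/\log\log t$. If $\ell$ is convex and $w_0=0$, the bound $4G$ holds at every $t$, so $C=0$ suffices. ∎

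## A.3 Proof of Corollary 1

We may assume $n>4R^2$ and take $g(r)=\min\{\beta/a,ce^{-ar}\}$. By (1), $\ell(r)/h(r)\to1/a$ as $r\to\infty$. All the $w_t^\top z_j$ tend to infinity, so (7) and (8) give $\mathcal L(w_{t+1})\le\mathcal L(w_t)-c'\mathcal L(w_t)^2$ for some $c'>0$ and all large $t$. Then $1/\mathcal L(w_{t+1})\ge1/\mathcal L(w_t)+c'$, so $\mathcal L(w_t)=O(1/t)$. Hence $\exp(-aw_t^\top z_j)=O(1/t)$ for every $j$.

It follows that $\|w_t\|\ge(aR)^{-1}\log t-O(1)$ and $\|e(w_t)\|=O(t^{-1-\mu/a})$. The same holds for $w_t^i$. Both error sums in (5) are therefore bounded, and the right-hand side of (9) becomes $4RM/n+O(1/\log t)$. ∎

## A.4 Proof of Proposition 1

The signed features are $z_+=(1,-1)^\top$ and $z_-=(1,1)^\top$. They are orthogonal, so each of the two coordinates $w_t^\top z_\pm$ follows a scalar recursion
$$m_{t+1}=m_t+\kappa h(m_t),\qquad m_0=0,$$
whose *rate* $\kappa$ is $2\eta$ times the fraction of samples in that class. If $\kappa>0$, then $m_t\to\infty$, since a finite limit would be a zero of $h$. Note that $\delta$ is the distance between unit vectors at angle $\pi/4$.

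**(a)** For $h(r)=1/(1+e^r)$ and $\kappa>0$, we have $e^{m_{t+1}}-e^{m_t}\to\kappa$, so $m_t/\log t\to1$. The direction of $w_t$ thus tends to the bisector of $z_+$ and $z_-$, while $w_t^i$ is a positive multiple of $z_+$.

**(b)** We build a loss on which gradient descent stalls near the points $r_k=(k+2)!$, $k\ge1$. For $\varepsilon_k\in(0,1)$, let
$$h(r)=e^{-\max\{r,0\}}\min\Big\{1,\ \inf_k\big(\varepsilon_k+|r-r_k|\big)\Big\},\qquad\ell(r)=\int_r^\infty h,\qquad F(r)=\int_0^r\frac1h .$$
The function $h$ is positive and $2$-Lipschitz, and equals $1$ for $r\le0$. The number $\tau_k=F(r_k+1)$ depends only on $\varepsilon_1,\dots,\varepsilon_k$ and is at least $\log(1/\varepsilon_k)$. With $\tau_0=0$, choose the $\varepsilon_k$ successively so that $\tau_k\ge k(\tau_{k-1}+e^{r_{k+1}})$. Since $h(r)=e^{-r}$ on $[r_k+1,r_{k+1}-1]$, we obtain
$$F(r_k+1)=\tau_k,\qquad F(r_{k+1}-1)\le(1+1/k)\tau_k,\qquad F(r_{k+1}+1)\ge k\tau_k. \tag{10}$$

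Let $\kappa>0$. On $[m_t,m_{t+1}]$ we have $|h/h(m_t)-1|\le2\kappa e^{-m_t}\to0$. Hence $F(m_{t+1})-F(m_t)\to\kappa$, and $F(m_t)/t\to\kappa$. For $\theta>0$, set $t_k=\lceil\tau_k/\theta\rceil$. Then $F(m_{t_k})/\tau_k\to\kappa/\theta$. By (10), for large $k$ we have $m_{t_k}\le r_k+1$ if $\kappa<\theta$, and $|m_{t_k}-r_{k+1}|\le1$ if $\kappa>\theta$. So $m_{t_k}/r_{k+1}$ tends to $0$ in the first case and to $1$ in the second.

The runs on $S$ and $S^i$ have four rates in total. If one lies in $(0,\theta)$ and the other three exceed $\theta$, then along $t_k$ one run tends in direction to $z_+$ or $z_-$, and the other to their bisector. In that case $\Delta_{t_k}^i\to\delta$.

For equal classes, the rates are $\eta$, $\eta$, $\eta\frac n{n-1}$ and $\eta\frac{n-2}{n-1}$. Any $\theta\in(\eta\frac{n-2}{n-1},\eta)$ therefore works for all $i$ at once.

For i.i.d. labels, consider the event that there is exactly one negative sample and its index is not $i$. Its probability is $(1-1/n)^n\ge1/4$. On this event the rates are $2\eta$ times $\frac1n$, $\frac{n-1}n$, $\frac1{n-1}$ and $\frac{n-2}{n-1}$. Take $\theta\in(\frac{2\eta}n,\frac{2\eta}{n-1})$ and apply Fatou's lemma. ∎
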